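\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.00cm,bottom=3.00cm,left=2.00cm,right=2.00cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem \ref{th:sharp}}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Ergodic Estimate for Toeplitz Sequences\\ Generated by a Bounded $H^{1/2}$ Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbarino gave an explicit $O(1/n)$ bound for the error in the ergodic formula for the singular values of Toeplitz matrices, when the symbol $f$ is bounded with $\sum_k|k||f_k|^2<\infty$ and the test function is $G(x^2)$ with $G\in C_c^3(\mathbb R)$. We prove this theorem from the singular value decomposition, Parseval's identity and one first-order Taylor expansion. The argument also halves the bound.
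\end{abstract}

\section{Introduction}

All functions in this paper may take complex values. We write $C^k_c(\mathbb R)$ for the compactly supported functions of class $C^k$, $\|g\|_p$ for the $L^p$-norm with respect to the Lebesgue measure, and $A^H$ for the conjugate transpose of a matrix $A$. The mean of a scalar or matrix-valued function on $[-\pi,\pi]$ is
\[
\mean{g}:=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\,d\theta .
\]

A symbol $f\in L^1([-\pi,\pi])$, with Fourier coefficients $f_k=\mean{f e^{-\mathrm ik\theta}}$, generates the Toeplitz matrices $T_n(f)=[f_{k-l}]_{k,l=1}^n$. Their singular values $\sigma_j(T_n(f))$ obey the \emph{ergodic formula}
\begin{equation}\label{eq:ergodic}
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\sigma_j(T_n(f)))=\mean{F(|f|)}
\end{equation}
for all continuous, compactly supported test functions $F$. This analogue of Szeg\H{o}'s first limit theorem goes back to Parter \cite{Parter} and Avram \cite{Avram}, and to Zamarashkin and Tyrtyshnikov \cite{ZT} for integrable symbols. An account is given in \cite[Chapter 6]{GLT1}.

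A rate of convergence is known for bounded symbols in the Sobolev space $H^{1/2}$ of the circle, that is, those with
\[
\vertiii f^2:=\sum_{k\in\mathbb Z}|k||f_k|^2<\infty .
\]
For such $f$, and for $F(x)=G(x^2)$ with $G$ of class $C^3$, Widom \cite{Widom} found the second term of the asymptotics in \eqref{eq:ergodic}, so that the error is $O(1/n)$. Applications such as \cite{MBGF} call for estimates at a fixed size $n$, and Barbarino obtained the following one.

\begin{theorem}[{\cite[Theorem 1]{Barbarino}}]\label{th:main}
Assume that $f\in L^\infty([-\pi,\pi])$, $\vertiii f<\infty$ and $G\in C^3_c(\mathbb R)$. Put $c_1=2\|G'\|_1+\sqrt2\|G''\|_2$ and $c_2=2\|G''\|_1+\sqrt2\|G'''\|_2$. For all $n\ge1$ we have
\[
\left|\sum_{j=1}^nG(\sigma_j(T_n(f))^2)-\frac n{2\pi}\int_{-\pi}^{\pi}G(|f(\theta)|^2)\,d\theta\right|
\le 2\vertiii f^2\left[c_1+2c_2\|f\|_\infty^2\right].
\]
\end{theorem}

The proof in \cite{Barbarino} follows Widom's method. It reduces $G$ to exponentials by Fourier inversion, applies two Duhamel formulas, and expresses the resulting errors as products of Hankel operators. These are estimated by H\"older's inequality for Schatten norms and a composition bound for $\vertiii{\cdot}$.

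We give a proof that needs none of these tools. It establishes the next statement, from which Theorem~\ref{th:main} follows, without the leading factor $2$, on taking $F(x)=G(x^2)$.

\begin{theorem}\label{th:sharp}
Assume that $f\in L^\infty([-\pi,\pi])$ and that $F\in C^2(\mathbb R)$ satisfies $F'(0)=0$ and $|F''|\le L$ on $[0,\|f\|_\infty]$. For all $n\ge1$ we have
\[
\left|\sum_{j=1}^nF(\sigma_j(T_n(f)))-n\mean{F(|f|)}\right|\le\frac L2\sum_{k\in\mathbb Z}\min\{|k|,n\}\,|f_k|^2 .
\]
Equality holds for $F(x)=x^2$ and $L=2$.
\end{theorem}

The idea is that each singular value lies below a weighted mean of $|f|$. Because of this sign, when $F$ is expanded around the singular value, the linear term and the remainder together are bounded by $L/2$ times the corresponding error for the test function $x^2$. The total error for $x^2$ can be read off from the entries of $T_n(f)$.

The closest earlier work in method is that of Laptev and Safarov \cite{LS91,LS96}; see also the introduction of \cite{Sobolev}. For a bounded self-adjoint operator $A$, a finite-rank orthogonal projection $P$ and $\psi\in C^2(\mathbb R)$, their result gives
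\begin{equation}\label{eq:LS}
\bigl|\operatorname{Tr}\,[P\psi(A)P-P\psi(PAP)P]\bigr|\le\frac12\max_{|x|\le\|A\|}|\psi''(x)|\;\|PA(I-P)\|_{\mathrm{HS}}^2 .
\end{equation}
The principle of controlling a general test function by the quadratic one is theirs: they apply Berezin's trace inequality \cite{Berezin} to the convex functions obtained by adding a multiple of $x^2$ to $\pm\psi$. Theorem~\ref{th:sharp} could also be deduced from \eqref{eq:LS}, with $\psi(x)=F(|x|)$, with $A$ the multiplication by $\left[\begin{smallmatrix}0&f\\ \overline f&0\end{smallmatrix}\right]$ on $L^2\oplus L^2$, and with $P$ the projection onto $n$ consecutive Fourier modes in each component. Our contribution is therefore the direct proof. It treats the non-Hermitian matrix $T_n(f)$ itself, and requires no self-adjoint dilation, functional calculus or trace inequality.

\section{Known results}

We need two standard facts, and we prove both. From now on $f\in L^\infty([-\pi,\pi])$ and $n\ge1$ are fixed, and we abbreviate $\sigma_j=\sigma_j(T_n(f))$ and $M=\|f\|_\infty$.

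\subsection{Singular values and weighted means}

The first fact comes from reading singular vectors as trigonometric polynomials. This device is familiar from the study of Schatten norms of Toeplitz matrices and of convex test functions; see \cite{ST,BGM} and \cite[Chapter 6]{GLT1}.

\begin{lemma}\label{lem:weights}
There are continuous functions $w_1,\dots,w_n\ge0$ on $[-\pi,\pi]$ such that
\[
\mean{w_j}=1,\qquad \sum_{j=1}^nw_j\equiv n,\qquad \sigma_j\le\mean{|f|\,w_j}\le M .
\]
\end{lemma}

\begin{proof}
The row vector $z(\theta)=(e^{\mathrm i\theta},\dots,e^{\mathrm in\theta})$ satisfies $\mean{z^Hz}=I$ and $\mean{f\,z^Hz}=T_n(f)$. By the singular value decomposition, there are orthonormal bases $(u_j)$ and $(v_j)$ of $\mathbb C^n$ with $\sigma_j=u_j^HT_n(f)v_j$. Set
\[
w_j:=\tfrac12\left(|zu_j|^2+|zv_j|^2\right).
\]
Then $\mean{w_j}=\frac12(u_j^Hu_j+v_j^Hv_j)=1$, and $\sum_jw_j=zz^H=n$ since both bases are orthonormal. Finally,
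\[
\sigma_j=\mean{f\,\overline{(zu_j)}\,(zv_j)}\le\mean{|f|\,|zu_j|\,|zv_j|}\le\mean{|f|\,w_j}\le M.\qedhere
\]
\end{proof}

\subsection{The quadratic test function}

The sum $\sum_j\sigma_j^2$ equals the sum of the squared moduli of the entries of $T_n(f)$, and for $|k|<n$ the coefficient $f_k$ fills a diagonal of length $n-|k|$. Parseval's identity thus gives
\begin{equation}\label{eq:quadratic}
n\mean{|f|^2}-\sum_{j=1}^n\sigma_j^2
=n\sum_{k\in\mathbb Z}|f_k|^2-\sum_{|k|<n}(n-|k|)|f_k|^2
=\sum_{k\in\mathbb Z}\min\{|k|,n\}\,|f_k|^2 .
\end{equation}

\section{Ergodic Estimation}

We now prove Theorem~\ref{th:sharp}, and then recover the constants of Theorem~\ref{th:main}.

\begin{restated}
Assume that $f\in L^\infty([-\pi,\pi])$ and that $F\in C^2(\mathbb R)$ satisfies $F'(0)=0$ and $|F''|\le L$ on $[0,M]$. For all $n\ge1$ we have
\[
\left|\sum_{j=1}^nF(\sigma_j)-n\mean{F(|f|)}\right|\le\frac L2\sum_{k\in\mathbb Z}\min\{|k|,n\}\,|f_k|^2 .
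\]
Equality holds for $F(x)=x^2$ and $L=2$.
\end{restated}

\begin{proof}
For $s,x\in[0,M]$, the condition $F'(0)=0$ and Taylor's formula with integral remainder give
\[
|F'(s)|\le Ls,\qquad |F(x)-F(s)-F'(s)(x-s)|\le\tfrac L2(x-s)^2 .
\]
Take $s=\sigma_j$ and $x=|f(\theta)|$, and average in $\theta$ with the weight $w_j$. Lemma~\ref{lem:weights} ensures that $\sigma_j\in[0,M]$ and that $\mean{(|f|-\sigma_j)w_j}\ge0$, so the linear term needs no absolute value:
\begin{align*}
\bigl|\mean{F(|f|)\,w_j}-F(\sigma_j)\bigr|
&\le L\sigma_j\mean{(|f|-\sigma_j)\,w_j}+\tfrac L2\mean{(|f|-\sigma_j)^2\,w_j}\\
&=\tfrac L2\left(\mean{|f|^2w_j}-\sigma_j^2\right).
\end{align*}
The equality is just $2s(x-s)+(x-s)^2=x^2-s^2$. Summing over $j$ and using $\sum_jw_j\equiv n$, we get
\[
\left|n\mean{F(|f|)}-\sum_{j=1}^nF(\sigma_j)\right|\le\frac L2\left(n\mean{|f|^2}-\sum_{j=1}^n\sigma_j^2\right).
\]
Both the bound and the case of equality now follow from \eqref{eq:quadratic}.
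\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $h\in C^1_c(\mathbb R)$ and $y\in[x,x+1]$, the Cauchy--Schwarz inequality gives
\[
|h(x)|\le|h(y)|+\int_x^{x+1}|h'|\le|h(y)|+\|h'\|_2 .
\]
Integrating over $y\in[x,x+1]$ yields $\|h\|_\infty\le\|h\|_1+\|h'\|_2$. In particular $\|G'\|_\infty\le c_1$ and $\|G''\|_\infty\le c_2$. Hence $F(x)=G(x^2)$ satisfies $F'(0)=0$ and
\[
|F''(x)|=\left|2G'(x^2)+4x^2G''(x^2)\right|\le2\left(c_1+2c_2M^2\right),\qquad 0\le x\le M .
\]
By Theorem~\ref{th:sharp} and $\min\{|k|,n\}\le|k|$,
\[
\left|\sum_{j=1}^nG(\sigma_j^2)-\frac n{2\pi}\int_{-\pi}^{\pi}G(|f(\theta)|^2)\,d\theta\right|
\le\vertiii f^2\left[c_1+2c_2\|f\|_\infty^2\right],
\]
which is half of the required bound.
\end{proof}

\section{Conclusions and Future Works}

For a bounded symbol and a $C^2$ test function with $F'(0)=0$, the error in the ergodic formula is controlled at every size $n$ by the error for $x^2$, and the factor $1/2$ in Theorem~\ref{th:sharp} is optimal. The third derivative and the compact support of $G$ serve only to express the bound through $c_1$ and $c_2$.

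The condition $F'(0)=0$ cannot be removed from Theorem~\ref{th:sharp}. For $f(\theta)=e^{\mathrm i\theta}$ the singular values are $1,\dots,1,0$, so for $F(x)=x$ the left-hand side equals $1$ although $F''=0$. We have not treated non-smooth test functions, such as the Lipschitz ones considered in \cite{MBGF} or indicators of intervals. The weights of Lemma~\ref{lem:weights} do not depend on the test function, so they offer a starting point for those cases too.

\end{document}
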